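# When Optimal Feedback Needs No Memory in Time-Invariant Linear Fractional-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bolza problem with a fixed terminal time for the system $D^\alpha x=Ax+Bu$ with a Caputo derivative of order $\alpha\in(0,1)$, constant matrices, and a compact convex control set having the origin in its interior. The value of this problem depends on the history of the motion, and so do the known optimal strategies. We ask whether a strategy that sees only the current time and state can be optimal. Optimality is understood as in positional control theory: a strategy may be discontinuous, may depend on an accuracy parameter, and must work on all sufficiently fine time partitions. Measurements are exact, and there are no disturbances. We prove that such a strategy exists for every continuous cost if and only if the Kalman rank of $(A,B)$ differs from one. In that case, a single strategy serves all starting times and all histories. If the rank equals one, one bit of memory restores optimality for motions that start at the initial time. Examples illustrate both cases.

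## 1 Introduction

We consider the minimization of a Bolza functional along motions of a linear system with a Caputo derivative. The future of such a system is not determined by its current state. Gomoyunov [2, Sect. 4] showed that the optimality principle fails if a position is taken to be a time and a state, and he developed dynamic programming on a space of histories. The optimal feedbacks in [2–4] accordingly use the past of the process. For linear systems whose running cost does not depend on the state, the paper [1] compresses this past into $n$ numbers, called the informational image of a position. These numbers still have to be computed from the history or kept by the controller.

This suggests a question that we have not found in the literature: *does an optimal controller have to keep anything at all?* The failure of the optimality principle does not settle it, because a controller can act on the state that it will measure later.

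We answer the question for systems $D^\alpha x=Ax+Bu$ with constant matrices and a compact convex control set having the origin in its interior. We use the formalization of feedback from [1], which goes back to [5]. In particular, the state is measured exactly and no disturbances act. Let $d$ be the Kalman rank of $(A,B)$.

- If $d\ne1$, then every continuous cost admits an optimal strategy that depends only on the time, the current state, and the accuracy parameter. The running cost may depend on the state. The same strategy is optimal from every position, although it is never told the history (Theorem 3.1).
- If $d=1$, then there is a convex cost for which no such strategy is optimal, even for motions starting at the initial time (Theorem 4.1). For these motions, one bit of memory suffices for every continuous cost (Theorem 4.2).

For instance, the minimum-fuel problem for one fractional integrator requires memory, while two uncoupled copies of it do not.

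The construction has two parts. During a short interval, a relay feedback writes samples of the state into successive digits of one coordinate. The resulting number determines the unknown history to any prescribed accuracy. Afterwards, the feedback holds the actuated coordinates near a reference curve that identifies this number. The main difficulty arises for a single input, since the curves then cross and their identity would be lost. We stop the actuated coordinate just before a crossing. This produces a term of order $t^{1+\alpha}$ in an unactuated coordinate, proportional to the velocity before the stop. Two further relays use this term to carry each motion to the correct side of the crossing.

Several ingredients have precedents. Storing information in low-order digits at negligible cost is an idea of Bismut [6] and of Sandell and Athans [7] from stochastic games and team problems. The relays produce sliding modes in the sense of [8]. The analyticity argument in Lemma 2.1(iii) is of the kind used by Lü and Zuazua [9]. The obstruction for $d=1$ adapts the non-intersection property of scalar Caputo equations [10, 11] to arbitrary discontinuous sampled feedback. A one-dimensional example in which missing history limits attainable safety appears in [12].

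Section 2 states the problem and defines memoryless strategies. Section 3 constructs an optimal one for $d\ne1$, and Sect. 4 treats $d=1$. All proofs are collected in the Appendix.

## 2 Optimal Control Problem

### 2.1 Preliminaries

Fix $\alpha\in(0,1)$, $\vartheta>0$, and $A\in\mathbb R^{n\times n}$. Norms of vectors are Euclidean, and $e_1,\dots,e_n$ is the standard basis. We write $a\wedge b=\min\{a,b\}$. The point of $\nu\mathbb Z$ nearest to $\xi$ is denoted by $[\xi]_\nu$, with ties resolved upwards. The function $\operatorname{sgn}$ acts coordinatewise, and $\operatorname{sgn}0=1$.

The fractional integral and the Caputo derivative are
$$
(I^\alpha x)(t)=\frac1{\Gamma(\alpha)}\int_0^t\frac{x(\tau)}{(t-\tau)^{1-\alpha}}\,d\tau,\qquad D^\alpha x=\frac d{dt}I^{1-\alpha}\big(x-x(0)\big).
$$
The class $AC^\alpha$ consists of the functions $x=x(0)+I^\alpha\psi$ with $\psi\in L^\infty$. For them, $D^\alpha x=\psi$ almost everywhere. The standard facts used below can be found in [13, 14].

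A Lipschitz function belongs to $AC^\alpha$ and satisfies $D^\alpha x=I^{1-\alpha}\dot x$. Hence, if $\|\dot x\|\le L$ and $\dot x$ vanishes outside a set of measure $l$, then
$$
\|D^\alpha x\|_\infty\le 2Ll^{1-\alpha}.\tag{1}
$$

For $x\in AC^\alpha$, we call $\varphi_x=D^\alpha x-Ax$ the *input* of $x$. With the Mittag-Leffler functions $E_\alpha$, $E_{\alpha,\alpha}$ and the kernel $\Phi(t)=t^{\alpha-1}E_{\alpha,\alpha}(At^\alpha)$, we have
$$
x(t)=E_\alpha(At^\alpha)x(0)+\int_0^t\Phi(t-\tau)\varphi_x(\tau)\,d\tau.\tag{2}
$$
For $t>a\ge0$, put
$$
(H_ax)(t)=\frac1{\Gamma(1-\alpha)}\Big(\frac{x(0)}{t^\alpha}+\alpha\int_0^a\frac{x(\tau)}{(t-\tau)^{1+\alpha}}\,d\tau\Big).
$$
The norm of this vector is at most $(t-a)^{-\alpha}\max_{[0,a]}\|x\|/\Gamma(1-\alpha)$. Splitting the integral in the definition of $D^\alpha$ at $a$ gives
$$
(D^\alpha x)(t)=\frac1{\Gamma(1-\alpha)}\frac d{dt}\int_a^t\frac{x(\tau)}{(t-\tau)^\alpha}\,d\tau-(H_ax)(t).\tag{3}
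$$
Thus, after the time $a$, the function $x$ solves a Riemann–Liouville equation with zero initial datum, and
$$
x(t)=\int_a^t\Phi(t-\tau)\big(\varphi_x(\tau)+(H_ax)(\tau)\big)\,d\tau,\qquad t>a.\tag{4}
$$
This is a rearrangement of the representation formula used in [1]. For $t=\vartheta$, the contribution of $H_ax$ is the informational image of the position at the time $a$.

**Lemma 2.1.** *Let $x\in AC^\alpha$ on $[0,t^*]$, and let $a\in[0,t^*]$.*

*i) The stopped function $x(\cdot\wedge a)$ belongs to $AC^\alpha$ on $[0,\vartheta]$. Its Caputo derivative is bounded by $\operatorname{ess\,sup}_{[0,a]}\|D^\alpha x\|$.*

*ii) If $x$ is scalar, $x(0)\le0$, and $D^\alpha x\le0$ almost everywhere on $\{x>0\}$, then $x\le0$.*

*iii) The function $H_ax$ is real analytic on $(a,\infty)$. If it vanishes on an interval, then $x=0$ on $[0,a]$.*

### 2.2 Statement of the Problem

The control system is
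$$
(D^\alpha x)(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb U\subset\mathbb R^{n_u},\quad t\in[0,\vartheta],\tag{5}
$$
and its Kalman rank is $d=\operatorname{rank}(B,AB,\dots,A^{n-1}B)$.

As in [1, 2], a *position* is a pair $(t_*,w)$ with $t_*\in[0,\vartheta]$ and $w\in AC^\alpha$ on $[0,t_*]$. A measurable control $u:[t_*,\vartheta]\to\mathbb U$ generates from it a unique *motion*. This is the function $x\in AC^\alpha$ that equals $w$ on $[0,t_*]$ and satisfies (5) almost everywhere on $[t_*,\vartheta]$. We write $x_t$ for its restriction to $[0,t]$. The cost and the value are
$$
J(t_*,w,u)=\sigma(x(\vartheta))+\int_{t_*}^\vartheta\chi(t,x(t),u(t))\,dt,\qquad \rho(t_*,w)=\inf_uJ(t_*,w,u).\tag{6}
$$
A control is *$\varepsilon$-optimal* if $J\le\rho+\varepsilon$. Two conditions are assumed throughout.

**(A.1)** The set $\mathbb U$ is compact and convex, and $0\in\operatorname{int}\mathbb U$.

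**(A.2)** The functions $\sigma$ and $\chi$ are continuous.

For $k\ge k_0=\max_{u\in\mathbb U}\|Bu\|$, let $G_k$ be the set of positions with $\|w(0)\|\le k$ and $\|\varphi_w\|_\infty\le k$. Every position lies in some $G_k$, and a motion that starts in $G_k$ stays in it.

By (2), these motions are uniformly bounded and equicontinuous. Every sequence of them has a subsequence that converges uniformly, with the inputs converging weakly\* to the input of the limit. By (4) and (A.2), there is a modulus of continuity $\omega_k$ such that
$$
|J(t,w,u)-J(t,w',u')|\le\omega_k\big(\|w-w'\|_\infty+\|u-u'\|_{L^1}\big)\tag{7}
$$
for all $(t,w),(t,w')\in G_k$ and all controls $u,u'$.

### 2.3 Memoryless Control Strategies

A *memoryless strategy* is any function $U:[0,\vartheta]\times\mathbb R^n\times(0,\vartheta)\to\mathbb U$. Its last argument $\eta$ is the accuracy parameter. Given a position $(t_*,w)$ with $t_*<\vartheta$ and a partition $\Delta=\{t_*=\tau_1<\tau_2<\dots<\vartheta\}$, it generates the control
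$$
u(t)=U(\tau_j,x(\tau_j),\eta),\qquad t\in[\tau_j,\tau_{j+1}).\tag{8}
$$
The strategy does not know the partition, the starting time, or its own previous output. We call the points $\tau_j$ *nodes* and denote the longest step by $\operatorname{diam}\Delta$.

The strategy is *optimal on a set of positions* if, for every $\varepsilon>0$ and every sufficiently small $\eta$, there is $\delta>0$ such that (8) is $\varepsilon$-optimal for all positions in this set and all partitions with $\operatorname{diam}\Delta\le\delta$. For the set
$$
G^0(R_x)=\{(0,x_0):\|x_0\|\le R_x\},
$$
this is the definition in [1]. A strategy that is optimal on every $G_k$ is called *universally optimal*.

## 3 Optimal Feedback Controls without Memory

In Sects. 3.1–3.3, we assume $d\ge2$. Let $p=\operatorname{rank}B$. After an orthogonal change of coordinates, we have $x=(y,z)\in\mathbb R^p\times\mathbb R^{n-p}$, and (5) reads
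$$
D^\alpha y=A_{11}y+A_{12}z+B_1u,\qquad D^\alpha z=A_{21}y+A_{22}z.\tag{9}
$$
The matrix $B_1$ has a right inverse $B_1^+$. If $p=1$, the condition $d\ge2$ means that $A_{21}\ne0$.

Fix $k\ge k_0$, a starting time $t_*<\vartheta$, and a tolerance $\gamma\in(0,1/2)$. Let $R\ge1$ bound all motions starting in $G_k$. Choose $\kappa>0$ such that
$$
\kappa B_1^+[-1,1]^p\subset\gamma\mathbb U.
$$

We shall build a feedback $V(t,x)$. By a *$V$-motion*, we mean a motion from a position $(t_*,w)\in G_k$ whose control is arbitrary on the first step of a partition and equals $V(\tau_j,x(\tau_j))$ on every later step. The freedom on the first step will allow us to concatenate such feedbacks.

### 3.1 Recording the History in the State

Choose $s\in(t_*,\vartheta)$ with $s-t_*\le\gamma/2$. Put $s_i=s+i\ell$ for $i=0,\dots,4$, where $\ell\le\gamma/8$ and $s_4<\vartheta$. Let
$$
\lambda=\kappa/20,\qquad b_1=\lambda e_1,\qquad b_2=\begin{cases}3\lambda e_1,&p=1,\\ \lambda(3e_1+e_2),&p\ge2.\end{cases}
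$$
By the choice of $\kappa$, there are $u_1,u_2$ with $Bu_i=b_i$ and $\pm u_i\in\mathbb U$. We set $V=0$ for $t<s_0$, $V=ru_1$ on $[s_0,s_1)$, and $V=ru_2$ on $[s_1,s_3)$, where $r=r(t,x)=\pm1$ is the following relay.

For $N\in\mathbb N$, put $t_j=s_0+j\ell/N$ for $0\le j\le 2N$ and $t_{2N+1}=s_3$. Define
$$
\nu_0=\ell/N,\qquad \mu_j=\nu_j/(10R),\qquad \nu_{j+1}=\mu_j/N,
$$
and let the index $i(j)$ run cyclically through $1,\dots,n$. Then
$$
r=\begin{cases}
-\operatorname{sgn}\big(x_1-[x_1]_{\nu_j}\big),&t\in[t_{2j},t_{2j+1}),\quad 0\le j\le N,\\[2pt]
-\operatorname{sgn}\big(x_1-[x_1]_{\nu_j}-\mu_jx_{i(j)}\big),&t\in[t_{2j+1},t_{2j+2}),\quad 0\le j<N.
\end{cases}\tag{10}
$$
The first rule moves $x_1$ to a grid point. The second one adds to $x_1$ a small multiple of the coordinate $x_{i(j)}$.

**Proposition 3.1.** *Let $\ell$ be sufficiently small. Then, for every $\zeta>0$, there are $N$ and $\delta>0$ such that $V$-motions on partitions of diameter at most $\delta$ have the following properties.*

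*i) Each motion has a label $q\in\nu_N\mathbb Z$ such that $x_1-q\to0$ on $[s_3-\ell/3,s_3]$ as $\operatorname{diam}\Delta\to0$, uniformly over the motions.*

*ii) Two motions with the same label differ by at most $\zeta$ on the whole interval $[0,s_3]$. Their histories and their partitions may be different.*

By (4), the label determines the informational image of the starting position up to $O(\zeta)$.

### 3.2 Reference Motions

Take $\zeta\le\gamma$ and the corresponding $N$. Let $Q$ be the finite set of labels that occur on arbitrarily fine partitions. On sufficiently fine partitions, no other labels occur.

For each $q\in Q$, choose a uniform limit $x^q=(y^q,z^q)$ on $[0,s_3]$ of $V$-motions with label $q$ and $\operatorname{diam}\Delta\to0$. Then $x_1^q=q$ on $[s_3-\ell/3,s_3]$, and every $V$-motion with label $q$ is within $\zeta$ of $x^q$ on $[0,s_3]$.

**Lemma 3.1.** *Let $\ell$ be sufficiently small, independently of $\zeta$ and $N$. Then the functions $x^q$ extend to motions on $[0,\vartheta]$, with controls $u^q$ on $[s_3,\vartheta]$, so that the following holds.*

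*i) On $[s_3,s_4)$, the function $y^q$ is constant and $\|B_1u^q\|\le\kappa/4$.*

*ii) On $[s_4,\vartheta]$, the control $u^q$ is continuous and takes values in $(1-\gamma)\mathbb U$. On this interval, it is within $C_0\gamma$ in $L^1$ of a control that is $\gamma$-optimal for the position $(t_*,x^q_{t_*})$. The constant $C_0$ depends only on $\mathbb U$ and $\vartheta$.*

*iii) The functions $y^q$ are smooth on $(s_4,\vartheta]$. If $p\ge2$, their values are pairwise distinct at every time in $[s_3,\vartheta]$. If $p=1$, this is true except at finitely many crossing times in $(s_4,\vartheta)$. At each crossing time, exactly one pair meets, and it does so with different derivatives.*

Let $M$ be the number of crossing times, so that $M=0$ for $p\ge2$. By iii), there is $c_0>0$ such that, for all small $m>0$,
$$
\|y^q(t)-y^{q'}(t)\|\ge c_0m\tag{11}
$$
whenever $q\ne q'$ and $t\in[s_3,\vartheta]$ is at distance at least $m$ from the crossing times of this pair.

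### 3.3 Preserving the Label

Take a small $h>0$ and put
$$
c_\alpha=\frac{2^{1+\alpha}-2}{\Gamma(2+\alpha)},\qquad m=\frac{c_\alpha}2h^{3+\alpha},\qquad S=3M+3,\qquad\nu=\frac{c_0m}{20S\sqrt p}.
$$
For each crossing time $\xi$, let $a=\xi-m$, and call $[a,a+2h)$ a *pause*.

Let $\theta$ be the continuous time change that equals the identity outside the intervals $[a,a+3h]$, is affine on $[a,a+2h]$ and on $[a+2h,a+3h]$, and satisfies $\theta(a+2h)=\xi+m$. Outside the pauses, the points $y^q(\theta(t))$ are separated as in (11).

We complete the definition of $V$ by three rules.

1. For $t\in[s_3,s_4)$, read the label as $q=[x_1]_{\nu_N}$ and put $V=-\kappa B_1^+\operatorname{sgn}(y-y^q(t))$. If $q\notin Q$, put $V=0$.

2. For $t\ge s_4$ outside the pauses, read the label as a minimizer $q\in Q$ of $\|y-y^q(\theta(t))\|$ and put
$$
V=u^q(t)-\kappa B_1^+\operatorname{sgn}\big(y-y^q(\theta(t))\big).
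$$

3. Pauses occur only for $p=1$. Choose $g$ with $\langle g,A_{21}\rangle=1$, and let $v=\langle g,z\rangle$. Put $Y=y-h^2v$ on the first half of a pause and $Y=y+h^2v$ on the second half. Let $u_-$ and $u_+$ minimize and maximize $B_1u$ over $\mathbb U$. Put $V=u_-$ if $Y\ge[Y]_\nu$, and $V=u_+$ otherwise.

All these values lie in $\mathbb U$. Rule 3 does not use the label.

**Proposition 3.2.** *Let $\ell$, $\zeta$, $h$, and $\operatorname{diam}\Delta$ be chosen sufficiently small, in this order. Then, along every $V$-motion, rules 1 and 2 read at all nodes the label assigned to this motion in Proposition 3.1.*

### 3.4 Optimal Strategy

A $V$-motion therefore follows a nearly optimal control for its own history. Restarting the construction on a fine grid of times removes the dependence on $t_*$.

**Theorem 3.1.** *Let (A.1) and (A.2) hold, and let $d\ne1$. Then the problem (5), (6) has a universally optimal memoryless strategy.*

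**Remark 3.1.** The theorem concerns the information that a controller needs. The strategy is discontinuous and resolves extremely small differences of the state. We make no claim about measurement noise or disturbances. Time-dependent coefficients and nonlinear dependence on the control, which are allowed in [1], are not covered.

**Example 3.1.** The double integrator $D^\alpha x_1=x_2$, $D^\alpha x_2=u$, $|u|\le1$, considered in [1], has $p=1$ and $d=2$. Here $y=x_2$ and $v=x_1$. For every continuous cost, including $(x_1(\vartheta)-c_1)^2$ from [1], it has a universally optimal strategy of the form $U(t,x_1,x_2,\eta)$.

## 4 Systems with One Controllable Direction

### 4.1 Preservation of Order

Let $d=1$. Then the range of $B$ is spanned by a unit vector $b$, and $Ab=\mu b$ for some $\mu\in\mathbb R$.

**Proposition 4.1.** *Let $U$ be any memoryless strategy, let $\eta\in(0,\vartheta)$ and $\delta>0$, and let $x_0'=x_0+\epsilon b$ with $\epsilon>0$. There is a partition of $[0,\vartheta]$ of diameter at most $\delta$ on which the motions generated by (8) from $x_0$ and $x_0'$ satisfy $x'(t)-x(t)=\psi(t)b$ with $\psi(t)\ge0$ for all $t$.*

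Optimal motions, however, may have to change their order.

**Theorem 4.1.** *Let (A.1) hold, let $d=1$, and let*
$$
\sigma(x)=\|x\|,\qquad\chi(t,x,u)=\max\{t-\vartheta/4,0\}\,\|u\|.
$$
*Then, for every $R_x>0$, no memoryless strategy is optimal on $G^0(R_x)$.*

The obstruction also occurs for a standard time-independent cost.

**Example 4.1.** Consider
$$
D^\alpha x=u,\quad |u|\le1,\quad t\in[0,1],\qquad J=\Gamma(\alpha)|x(1)|+\int_0^1|u(t)|\,dt.
$$
For $x_0=-l^\alpha/\Gamma(1+\alpha)$ with $l\in(0,1]$, the inequality $|x(1)|\ge-l^{1-\alpha}x(1)$ gives
$$
J\ge\frac l\alpha+\int_0^1\Big(|u(t)|-\Big(\frac l{1-t}\Big)^{1-\alpha}u(t)\Big)\,dt.
$$
The integrand is minimized only by $u=0$ for $t<1-l$ and only by $u=1$ for $t>1-l$. This control gives $x(1)=0$ and hence equality. Thus it is optimal, and every minimizing sequence converges to it in measure. The corresponding motions converge uniformly.

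The optimal motion for $l=1$ starts below the one for $l=1/2$. At $t=1/2$, it lies above that motion by $(2^{1-\alpha}-1)/\Gamma(1+\alpha)>0$. By Proposition 4.1, no memoryless strategy is optimal for both initial values.

Two uncoupled copies of this system, with the sum of the two costs, have $d=2$. By Theorem 3.1, they do admit a universally optimal memoryless strategy.

### 4.2 Strategies with One Bit of Memory

A *one-bit strategy* maps $(t,x,\iota,\eta)$, where $\iota\in\{0,1\}$, to a control value and a new value of $\iota$. It is applied at the nodes as in (8), starting from $\iota=0$. Its optimality is defined as in Sect. 2.3.

**Theorem 4.2.** *Let (A.1) and (A.2) hold, and let $d=1$. Then, for every $R_x>0$, there is a one-bit strategy that is optimal on $G^0(R_x)$.*

Thus, for motions starting at the initial time, the least number of memory bits that suffices for all continuous costs is one if $d=1$ and zero otherwise.

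## Appendix: Proofs

**Proof of Lemma 2.1.** i) Put $\psi=D^\alpha x$ on $[0,a]$. For $t>a$, put
$$
\psi(t)=\int_0^aP(t,\tau)(D^\alpha x)(\tau)\,d\tau,\qquad P(t,\tau)=\frac{\sin\pi\alpha}{\pi}\,\frac{(t-a)^{1-\alpha}(a-\tau)^{\alpha-1}}{t-\tau}.
$$
The kernel is positive, and $\int_{-\infty}^aP(t,\tau)\,d\tau=1$. Hence $\psi$ obeys the required bound. Euler's beta integral gives
$$
\int_a^t(t-\xi)^{\alpha-1}P(\xi,\tau)\,d\xi=(a-\tau)^{\alpha-1}-(t-\tau)^{\alpha-1}.
$$
By Fubini's theorem, $(I^\alpha\psi)(t)=(I^\alpha\psi)(a)$ for $t>a$. Thus $x(\cdot\wedge a)=x(0)+I^\alpha\psi$.

ii) We use the following result [15, Lemma 3.1 of the arXiv version]. Let $W$ be convex, with $W(0)=0$ and a locally Lipschitz derivative, and let $f\in I^\alpha(L^\infty)$. Then $W(f)\in I^\alpha(L^\infty)$, and $D^\alpha W(f)\le W'(f)D^\alpha f$ almost everywhere.

Take $f=x-x(0)$ and $W(\xi)=\max\{\xi+x(0),0\}^2$. Then $D^\alpha W(f)\le0$, so $W(f)\le0$, which means $x\le0$.

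iii) Analyticity follows from the formula for $H_ax$. If $H_ax$ vanishes on an interval, it vanishes on $(a,\infty)$. Letting $t\to\infty$ in $t^\alpha(H_ax)(t)$ gives $x(0)=0$. The expansion of the remaining integral in powers of $1/t$ gives $\int_0^a\tau^jx(\tau)\,d\tau=0$ for all $j\ge0$. Hence $x=0$ on $[0,a]$. ∎

**Proof of Proposition 3.1.** In this proof, $o(1)$ denotes quantities that tend to zero with $\operatorname{diam}\Delta$, uniformly over $V$-motions, when the other parameters are fixed.

*Step 1: the relay acts monotonically.* Let $s_*=(t_*+s)/2$. On fine partitions, $\varphi_x=0$ on $[s_*,s]$. Let $x^0$ be the function with initial value $x(0)$ whose input equals $\varphi_x$ before $s$ and zero afterwards. By (2), it has a Lipschitz constant $L$ on $[s,\vartheta]$ that is independent of the motion, of $\ell$, and of $N$.

Let $\|c-e_1\|\le1/10$, and put $\phi_i(t)=\langle c,\Phi(t)b_i\rangle$. We have
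$$
0.9\lambda\le\langle c,b_1\rangle\le1.1\lambda,\qquad\langle c,b_2\rangle\ge2.6\lambda.
$$
The series for $\Phi$ has the leading term $t^{\alpha-1}\mathrm{Id}/\Gamma(\alpha)$ and can be differentiated termwise. Hence, for small $\ell$ and all such $c$, the functions $\phi_1,\phi_2$ are decreasing on $(0,3\ell]$ and satisfy $\phi_2\ge2\phi_1$ and $\phi_1\ge L+1$ there.

Let $r(t)$ be the value of the relay in force at the time $t$. If $t$ is not a node, then
$$
r(t)\frac d{dt}\int_a^t\phi_i(t-\tau)r(\tau)\,d\tau=\phi_i(t-a)+\int_a^t\dot\phi_i(t-\tau)\big(r(t)r(\tau)-1\big)\,d\tau\ge\phi_i(t-a).
$$
Let $\tau'$ and $\tau''$ be the first nodes not smaller than $s_0$ and $s_1$, respectively. For $t\in(\tau',\tau'')$, apply this inequality with $i=1$ and $a=\tau'$. For $t>\tau''$, apply it with $i=2$ and $a=\tau''$. In the second case, the input on $[\tau',\tau'']$ contributes at most $\phi_1(t-\tau'')$ in absolute value to the derivative of $\langle c,x\rangle$. In both cases, (2) gives
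$$
r(t)\frac d{dt}\langle c,x(t)\rangle\ge1\qquad\text{for } t\in(\tau',s_3)\text{ off the nodes}.\tag{12}
$$

*Step 2: the digits.* Let $q_j$ be the value of $[x_1]_{\nu_j}$ at the first node of $[t_{2j},t_{2j+1})$. By (12) with $c=e_1$, the coordinate $x_1$ moves monotonically to $q_j$ and reaches it within time $\nu_j/2\le\ell/(2N)$. By (12) and equicontinuity, it then stays within $o(1)$ of $q_j$ while this rule is in force. In particular, i) holds with $q=q_N$.

On $[t_{2j+1},t_{2j+2})$, take $c=e_1-\mu_je_{i(j)}$. Initially, $|\langle c,x\rangle-q_j|\le\nu_j/10+o(1)$. As long as $[x_1]_{\nu_j}=q_j$, the relay drives this difference monotonically to zero and then keeps it $o(1)$. Meanwhile, $|x_1-q_j|\le\nu_j/5+o(1)$, so $[x_1]_{\nu_j}$ indeed remains equal to $q_j$.

At the end of this interval, $x_1=q_j+\mu_jx_{i(j)}+o(1)$. Therefore, on fine partitions,
$$
\big|q_{j+1}-q_j-\mu_jx_{i(j)}(t_{2j+2})\big|\le\nu_{j+1}.
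$$
It follows that $|q_{j+1}-q_j|\le\nu_j/5$, and so $q_j=[q_{j+1}]_{\nu_j}$. Hence the label $q_N$ determines all the numbers $q_j$. It also determines every sample $x_{i(j)}(t_{2j+2})$ up to an error $1/N$.

*Step 3: the samples determine the history.* Suppose that ii) fails for some $\zeta$. Then, for every $N$, there are two motions with the same label that differ by more than $\zeta$ on $[0,s_3]$. Their partitions can be taken fine enough for Step 2 and of diameter at most $1/N$.

Along a subsequence, the differences converge uniformly to a nonzero function $\bar x=(\bar y,\bar z)\in AC^\alpha$, and their inputs converge weakly\* to $\varphi_{\bar x}$. Each coordinate is sampled at spacing $2n\ell/N$, so Step 2 and equicontinuity give
$$
\bar x=0\ \text{ on }[s_0,s_2],\qquad \bar x_1=0\ \text{ on }[s_0,s_3].
$$
The input $\varphi_{\bar x}$ vanishes on $(s_*,s)$, lies in $\mathbb Rb_1$ on $(s_0,s_1)$, and lies in $\mathbb Rb_2$ on $(s_1,s_3)$. By (3), it equals $-H_s\bar x$ on $(s_0,s_2)$.

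Let $p\ge2$. By analyticity, $H_s\bar x$ lies everywhere in both $\mathbb Rb_1$ and $\mathbb Rb_2$, so it vanishes. Lemma 2.1(iii) gives $\bar x=0$ on $[0,s]$.

Let $p=1$. Then $H_s\bar z=0$ on $(s_0,s_2)$, so $\bar z=0$ on $[0,s_2]$ by Lemma 2.1(iii). The second equation in (9) gives $A_{21}\bar y=0$ on $[t_*,s_2]$. Since $A_{21}\ne0$, we obtain $\bar x=0$ on $[s_*,s]$. The input also vanishes there, so $H_{s_*}\bar x=0$ on $(s_*,s)$ by (3). A second application of Lemma 2.1(iii) gives $\bar x=0$ on $[0,s]$.

In both cases, $\bar x=0$ on $[0,s_2]$ and $\bar x_1=0$ on $[0,s_3]$. Thus the first coordinate of $\varphi_{\bar x}$ is $-(A\bar x)_1$. On $(s_2,s_3)$, we have $\varphi_{\bar x}\in\mathbb Rb_2$, and so $\|\varphi_{\bar x}\|\le2\|A\|\|\bar x\|$. The fractional Gronwall inequality [14, Lemma 6.19] gives $\bar x=0$ on $[0,s_3]$, a contradiction. ∎

**Proof of Lemma 3.1.** Keep $y^q$ constant on $[s_3,s_4]$, which is possible within $AC^\alpha$ by Lemma 2.1(i). Determine $z^q$ from the second equation in (9), and determine $u^q$ from the first one by means of $B_1^+$.

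Let $x^0=(y^0,z^0)$ be associated with $x^q$ as in Step 1 above, and put $\tilde x=(\tilde y,\tilde z)=x^q-x^0$. This function vanishes on $[0,s_0]$, and its input is bounded by $4\lambda$ on $[s_0,s_3]$. Hence $\|D^\alpha\tilde x\|\le4\lambda+O(\ell^\alpha)$ on $[0,s_3]$. On $[0,s_4]$, we have
$$
\tilde y=\tilde y(\cdot\wedge s_3)-\big(y^0-y^0(\cdot\wedge s_3)\big).
$$
Lemma 2.1(i) and (1) give $\|D^\alpha\tilde y\|\le4\lambda+O(\ell^\alpha)+2L\ell^{1-\alpha}$. It follows that $\tilde y=O(\ell^\alpha)$, and then $\tilde z=O(\ell^\alpha)$ by (9). Therefore, on $[s_3,s_4)$,
$$
\|B_1u^q\|\le4\lambda+O(\ell^\alpha+\ell^{1-\alpha})\le5\lambda=\kappa/4
$$
for small $\ell$. The constants do not depend on $\zeta$ or $N$. This proves i).

Next, take a $\gamma$-optimal control for $(t_*,x^q_{t_*})\in G_k$, multiply it by $1-2\gamma$, and mollify it. This gives a smooth control with values in $(1-2\gamma)\mathbb U$ at $L^1$-distance $O(\gamma)$ from the original one. Use it on $[s_4,\vartheta]$. By (2), the resulting function $y^q$ is smooth on $(s_4,\vartheta]$.

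Finally, add $a_q(t-s_4)$ to $y^q$ for $t\ge s_4$, where $a_q\in\mathbb R^p$, and correct $z^q$ and $u^q$ according to (9). The correction of $u^q$ is continuous and of size $O(\|a_q\|)$. So ii) holds for all small $a_q$.

After this change, two functions $y^q,y^{q'}$ meet at $t>s_4$ exactly when $F_{qq'}(t)=a_{q'}-a_q$. Here $F_{qq'}$ is their difference before the change divided by $t-s_4$. It is smooth on $(s_4,\vartheta]$. There are no meetings on $[s_3,s_4]$ or near $s_4$, because $y_1^q=q$ on $[s_3,s_4]$.

If $p\ge2$, the image of $F_{qq'}$ has measure zero. Almost every choice of $(a_q)$ therefore excludes all meetings.

If $p=1$, Sard's theorem shows that, for almost every choice, $a_{q'}-a_q$ is a regular value of $F_{qq'}$ different from $F_{qq'}(\vartheta)$. The meetings are then transversal, finite in number, and earlier than $\vartheta$. A simultaneous meeting of two different pairs would place two linearly independent differences of the numbers $a_q$ on a smooth curve in the plane. This also has measure zero, which proves iii). ∎

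**Proof of Proposition 3.2.** Fix a $V$-motion $x=(y,z)$ with label $q$. All estimates below are uniform over such motions.

*Step 1: a comparison function.* Let $y^*$ be the continuous function that equals $y^q$ on $[0,s_4]$ and afterwards has the same increments as

- $y^q\circ\theta$ outside the pauses,
- $h^2v$ on the first half of a pause,
- $-h^2v$ on the second half of a pause.

Here $v$ is evaluated along the actual motion. The difference $y^*-y^q$ is the sum of a Lipschitz function and the $M$ functions
$$
h^2\big(2v(\cdot\wedge(a+h))-v(\cdot\wedge a)-v(\cdot\wedge(a+2h))\big).
$$
The Lipschitz function has a derivative that is bounded independently of $h$ and vanishes outside the intervals $[a,a+3h]$. By (1) and Lemma 2.1(i),
$$
\|y^*-y^q\|_\infty+\|D^\alpha(y^*-y^q)\|_\infty=O(h^{1-\alpha}).\tag{13}
$$

Let $\beta_1$ equal $\zeta$ on $[0,s_3-\ell/3]$, decrease linearly to zero at $s_3$, and vanish afterwards. For $2\le i\le p$, let $\beta_i$ equal $\zeta$ on $[0,s_3]$, decrease linearly to zero at $s_4$, and vanish afterwards. By (1), $|D^\alpha\beta_i|\le6\zeta\ell^{-\alpha}$.

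The points $s_3$, $s_4$ and the endpoints and midpoints of the pauses divide $[0,\vartheta]$ into $S$ stages. We shall prove by induction on $j$ that
$$
|y_i-y_i^*|\le\beta_i+4j\nu,\qquad i=1,\dots,p,\tag{14}
$$
from time $0$ to the end of stage $j$. For $j=1$ and fine partitions, this follows from Proposition 3.1.

*Step 2: consequences of (14).* Suppose that (14) holds on $[0,t^*]$ for some $j\le S$. We claim that, for small $h$, the following statements hold on $[0,t^*]$.

(a) $\|x-x^q\|\le C\zeta$, where $C$ depends only on $A$, $\alpha$, and $\vartheta$.

(b) $\|y^*-y^q\circ\theta\|\le\nu$ outside the pauses.

(c) Rules 1 and 2 read the label $q$.

By (13) and (14), $\|y-y^q\|\le2\sqrt p\,\zeta$. Apply (4) with the matrix $A_{22}$ and $a=s_3$ to $z-z^q$. This gives (a).

Statement (b) is trivial before the first pause. Suppose that it holds before a pause $[a,a+2h]\subset[0,t^*]$ belonging to the crossing time $\xi$. Fix $\xi'<\xi$, independent of $h$ and larger than $s_4$ and all earlier crossing times.

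Since $\nu=O(h^{3+\alpha})$, we have $y=y^q+O(h^2)$ on $[\xi',a]$ and $y=y^q(a)+O(h^2)$ on the pause. Consequently,
$$
y(t)-y^q(t)=-\dot y^q(\xi)\max\{t-a,0\}+O(h^2),\qquad t\in[\xi',a+2h].
$$
Apply (2) with the matrix $A_{22}$ to $z$. The corresponding input is uniformly bounded and equals $A_{21}y$ after $t_*$. Hence
$$
v(t)=\bar v(t)+\int_{\xi'}^tK(t-\tau)\big(y(\tau)-y^q(\tau)\big)\,d\tau,
$$
where
$$
K(t)=t^{\alpha-1}\big\langle g,E_{\alpha,\alpha}(A_{22}t^\alpha)A_{21}\big\rangle=\frac{t^{\alpha-1}}{\Gamma(\alpha)}+O(t^{2\alpha-1}).
$$
The function $\bar v$ collects the contributions of $z(0)$, of a bounded input on $[0,\xi']$, and of the smooth function $y^q$ on $[\xi',t]$. Its second derivative is therefore uniformly bounded near $\xi$.

On the pause, the last integral equals
$$
-\dot y^q(\xi)\frac{(t-a)^{1+\alpha}}{\Gamma(2+\alpha)}+O(h^{1+2\alpha}+h^2).
$$
Since $\alpha<1$, we obtain, as $h\to0$,
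$$
2v(a+h)-v(a)-v(a+2h)=c_\alpha\dot y^q(\xi)h^{1+\alpha}+o(h^{1+\alpha}).
$$
The increment of $y^*$ over the pause is $h^2$ times this quantity, that is, $2m\dot y^q(\xi)+o(m)$. The increment of $y^q\circ\theta$ is
$$
y^q(\xi+m)-y^q(\xi-m)=2m\dot y^q(\xi)+o(m).
$$
Each pause thus changes $y^*-y^q\circ\theta$ by $o(m)$. The number $M$ is fixed, and $\nu$ is a fixed multiple of $m$. This proves (b).

On $[s_3,s_4)$, we have $|x_1-q|\le4S\nu<\nu_N/2$ for small $h$. After $s_4$ and outside the pauses, (14) and (b) give
$$
\|y-y^q\circ\theta\|\le\sqrt p\,(4S+1)\nu\le c_0m/4.
$$
Together with (11), this proves (c).

*Step 3: the induction step.* Let $j\ge2$, and suppose that (14) holds with $j-1$ up to the end of stage $j-1$. Let $t^*$ be the last time in the closure of stage $j$ up to which (14) holds with $j$.

Choose $\Lambda\in[(4j-2)\nu,(4j-1)\nu]$ and put
$$
\psi=y_i-y_i^*-\beta_i-\Lambda.
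$$
If stage $j$ is half of a pause, then $Y-\psi$ is constant on it. In this case, choose $\Lambda$ so that this constant belongs to $\nu\mathbb Z+\nu/8$. Before stage $j$, we have $\psi\le-2\nu$.

Suppose that $t<t^*$ and $0<\psi(t)<\nu/8$. Let $\tau$ be the last node not exceeding $t$. Since $D^\alpha\psi$ is uniformly bounded, on fine partitions we have $-\nu/8<\psi(\tau)<\nu/4$. Thus $\tau$ belongs to stage $j$.

Under rules 1 and 2, the label is read correctly by (c), and $y_i(\tau)-y_i^q(\theta(\tau))>0$ by (b). Under rule 3, we have $Y(\tau)\in\nu\mathbb Z+(0,3\nu/8)$. So the control is $u_-$, and $B_1u_-\le B_1u^q(t)-\kappa$. Using Lemma 3.1(i) for rule 1 and the continuity of $u^q$ for rule 2, we obtain in all cases
$$
\big(B_1(u(t)-u^q(t))\big)_i\le-3\kappa/4.
$$
By (a) and (13), for almost all such $t$,
$$
(D^\alpha\psi)(t)\le-3\kappa/4+\|A\|C\zeta+6\zeta\ell^{-\alpha}+O(h^{1-\alpha})<0,
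$$
provided that $\zeta$ and then $h$ are small.

Apply Lemma 2.1(ii) up to the first time when $\psi$ reaches $\nu/8$, or up to $t^*$ if there is no such time. It shows that $\psi\le0$ on $[0,t^*]$. The symmetric argument applies to $y_i^*-y_i$. Hence $|y_i-y_i^*|\le\beta_i+(4j-1)\nu$ on $[0,t^*]$, and by continuity $t^*$ is the end of stage $j$.

This completes the induction, and (c) gives the proposition. ∎

**Proof of Theorem 3.1.** If $d=0$, the motion does not depend on the control. By equicontinuity of the motions, any $U(t,x,\eta)\in\operatorname{argmin}_{u\in\mathbb U}\chi(t,x,u)$ is universally optimal.

Let $d\ge2$. Consider the feedback $V$ constructed for given $k$, $t_*$, and $\gamma$, with $Mh\le\gamma$. Take a $V$-motion with label $q$ and control $u$ on a fine partition.

By Proposition 3.2, $u$ is within $O(\gamma)$ of $u^q$ outside a subset of $[t_*,\vartheta]$ of measure $O(\gamma)$. By Lemma 3.1(ii), $u$ is therefore within $O(\gamma)$ in $L^1$ of a $\gamma$-optimal control for $(t_*,x^q_{t_*})$. Moreover, $\|w-x^q_{t_*}\|_\infty\le\gamma$. Applying (7) twice gives
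$$
J(t_*,w,u)\le\rho(t_*,w)+\gamma+2\omega_k(C_1\gamma),\tag{15}
$$
where $C_1$ depends only on $\mathbb U$ and $\vartheta$. Thus, for a fixed starting time, the loss can be made arbitrarily small.

Now fix $k$ and $\varepsilon>0$. Choose an integer $N_0$ with $\omega_k(\vartheta\operatorname{diam}\mathbb U/N_0)\le\varepsilon/2$, and put $T_i=i\vartheta/N_0$. For $0\le i<N_0$, let $V_i$ be the feedback for the starting time $T_i$ with loss at most $\varepsilon/(2N_0)$ in (15). Define $V^{k,\varepsilon}=V_i$ on $[T_i,T_{i+1})$, and extend it arbitrarily to $t=\vartheta$.

Let $x$ and $u$ be generated by $V^{k,\varepsilon}$ from any $(t_*,w)\in G_k$ on a sufficiently fine partition $\Delta$. Suppose that $t_*\le T_i<\vartheta$. Up to the time $T_{i+1}$, the motion $x$ coincides with a $V_i$-motion from $(T_i,x_{T_i})\in G_k$ on the partition $\{T_i\}\cup(\Delta\cap[T_i,\vartheta])$. The remaining cost of this $V_i$-motion after $T_{i+1}$ is at least $\rho(T_{i+1},x_{T_{i+1}})$. Hence
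$$
\rho(T_{i+1},x_{T_{i+1}})+\int_{T_i}^{T_{i+1}}\chi(t,x,u)\,dt\le\rho(T_i,x_{T_i})+\frac\varepsilon{2N_0}.
$$

Let $T_{i_0}$ be the first grid point not smaller than $t_*$. Take an arbitrary control on $[t_*,\vartheta]$, replace it by $u$ on $[t_*,T_{i_0})$, use (7), and pass to the infimum. This gives
$$
\rho(T_{i_0},x_{T_{i_0}})+\int_{t_*}^{T_{i_0}}\chi(t,x,u)\,dt\le\rho(t_*,w)+\frac\varepsilon2.
$$
Adding these inequalities, we obtain $J(t_*,w,u)\le\rho(t_*,w)+\varepsilon$. Consequently, $U(\cdot,\cdot,\eta)=V^{k_0+1/\eta,\,\eta}$ is universally optimal. ∎

**Proof of Proposition 4.1.** For any controls $u,u'$, the difference of the two motions is $\psi b$, where
$$
D^\alpha\psi=\mu\psi+\langle b,B(u'-u)\rangle,\qquad\psi(0)=\epsilon.
$$
The kernel $\phi(t)=t^{\alpha-1}E_{\alpha,\alpha}(\mu t^\alpha)$ is positive. For $\mu<0$, this follows from $E_{\alpha,\alpha}=\alpha E_\alpha'$ and the complete monotonicity of $E_\alpha(-t)$ [16]. If $\psi\ge0$ on $[0,a]$, then (4) gives
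$$
\psi(t)\ge\int_a^t\phi(t-\tau)\Big(\frac{\epsilon\,\tau^{-\alpha}}{\Gamma(1-\alpha)}-\big\|B(u'(\tau)-u(\tau))\big\|\Big)\,d\tau,\qquad t>a.\tag{16}
$$

We choose the nodes successively. Suppose that $\psi\ge0$ on $[0,\tau_j]$, and continue both motions with the control values chosen at $\tau_j$.

If $\psi(\tau_j)>0$, let $\tau_{j+1}$ be the smallest of $\tau_j+\delta$, $\vartheta$, and the next zero of $\psi$. If $\psi(\tau_j)=0$, the two states coincide, and so do the two control values. Then $\psi>0$ after $\tau_j$ by (16), and we take $\tau_{j+1}=(\tau_j+\delta)\wedge\vartheta$.

In both cases, $\psi\ge0$ on $[0,\tau_{j+1}]$. Of any two consecutive steps, one has length $\delta$ or ends at $\vartheta$. Hence the procedure reaches $\vartheta$ after finitely many steps. ∎

**Proof of Theorem 4.1.** Take $x_0=0$ and $x_0'=\epsilon b$ with a small $\epsilon\in(0,R_x]$. The value is zero at both points. For $x_0$, use $u=0$. For $x_0'$, positivity of $\phi$ and (A.1) give a constant control on $[0,\vartheta/4]$ which, followed by zero, leads to $x'(\vartheta)=0$.

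Suppose that an optimal memoryless strategy exists. Proposition 4.1 then gives a sequence of pairs of motions with $\psi\ge0$ and with both costs tending to zero. Along this sequence, $\psi(\vartheta)\to0$, and the bounded controls $u,u'$ tend to zero in $L^1(\vartheta/2,\vartheta)$. Passing to the limit in (16) with $a=\vartheta/2$ and $t=\vartheta$, we get
$$
0\ge\frac\epsilon{\Gamma(1-\alpha)}\int_{\vartheta/2}^\vartheta\phi(\vartheta-\tau)\,\tau^{-\alpha}\,d\tau>0,
$$
a contradiction. ∎

**Proof of Theorem 4.2.** Use the construction of Sect. 3 with $p=1$, $t_*=0$, and $k\ge\max\{k_0,R_x\}$. Consider only motions that follow the feedback on the first step as well. The condition $A_{21}\ne0$ was used in two places: in Step 3 of the proof of Proposition 3.1, and in rule 3.

For the first place, choose $s$ so small that $E_\alpha(As^\alpha)$ is invertible. The control now vanishes on $[0,s]$, so the limit difference is $\bar x(t)=E_\alpha(At^\alpha)\bar x(0)$ there. The equality $\bar x(s)=0$ gives $\bar x=0$ on $[0,s]$, as required. Lemma 3.1 is unchanged.

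For the second place, omit the pauses and take $\theta(t)=t$. Near a crossing time $\xi$ of a pair $q<q'$, supplement rule 2 as follows.

- At nodes in $[\xi-2m,\xi-m)$, set $\iota=1$ if the label read is $q'$, and set $\iota=0$ otherwise.
- At nodes in $[\xi-m,\xi+m]$, keep $\iota$. If the nearest reference curve belongs to this pair, use the label $q'$ when $\iota=1$ and the label $q$ when $\iota=0$.

For small $m$, the intervals belonging to different crossing times are disjoint. On fine partitions, each interval $[\xi-2m,\xi-m)$ contains a node. Near $\xi$, all other pairs satisfy (11). Therefore, (14) with $y^*=y^q$ still implies that the label is read correctly.

Step 3 of the proof of Proposition 3.2 now applies to the three remaining stages, and (15) follows. Letting $\gamma$ tend to zero with $\eta$ gives the required strategy. ∎
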